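# WHEN CHEBYSHEV ACCELERATION OF ITERATIVE REFINEMENT IS OPTIMAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chebyshev acceleration is usually justified by a theorem asserting that scaled Chebyshev polynomials have least maximum modulus on an ellipse. Fischer and Freund showed that this theorem has exceptions, and we delimit them. For an ellipse centred at the origin, with real and imaginary semi-axes $a$ and $b$, $0<b<a<1$, and convergence factor $q$, the polynomial of degree $n$ is exactly optimal whenever $q^{-n}\ge1.17$. The constant cannot be lowered to $1.169$. On these ellipses the polynomial is always within a factor $1.0013$ of the optimum. For $0<a<1$ and $a<b$, it is optimal precisely in the even degrees from a threshold onwards, and one explicit inequality determines the threshold. For any nondegenerate, noncircular ellipse with the point $1$ in its exterior, we prove that an explicit polynomial of Fischer and Freund is optimal from an explicit degree onwards.

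**Key words.** Chebyshev method, iterative refinement, residual polynomials, ellipses, minimax approximation.

**AMS subject classifications.** 65F10, 41A50, 30E10

## 1. Introduction

Each step of iterative refinement requires a solve with the computed factors of a matrix. When many steps are needed, it pays to combine the iterates so that the residual falls as fast as the available spectral information permits. Arioli and Scott [1] use Chebyshev acceleration for this purpose. Their Theorem 2.1, taken from [8] and going back to Clayton [3], states that no other polynomial acceleration does better on an ellipse with real foci. For imaginary foci they rely on Manteuffel's result [9], which gives optimality only in the sense of $n$th roots.

The first statement is false in general, as Fischer and Freund [5] discovered. Building on [4, 5], we prove a corrected version with nearly best possible constants, decide the case of imaginary foci, and replace asymptotic optimality by exact optimality.

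The remainder of this section fixes the problem. Section 2 reviews earlier work and states the results. Section 3 treats general ellipses and imaginary foci, and Section 4 treats real foci. Section 5 gives the consequences for iterative refinement, and Section 6 concludes.

Let $\mathbf A\mathbf x=\mathbf b$ be a nonsingular system and let $\mathbf M=\mathbf A+\mathbf F$ be the product of the computed factors. In exact arithmetic, $n$ steps of polynomially accelerated refinement give the residual

$$\mathbf r^{(n)}=p(\mathbf F\mathbf M^{-1})\,\mathbf r^{(0)},\qquad \deg p\le n,\quad p(1)=1. \tag{1.1}$$

Suppose that the spectrum of $\mathbf F\mathbf M^{-1}$ lies in a closed elliptic region $\mathcal D$ with $1\notin\mathcal D$. Throughout, $\mathcal D$ is neither a segment nor a disc, and $n\ge1$. We write $\|p\|=\max_{z\in\mathcal D}|p(z)|$ and

$$m_n=\min\{\|p\| : \deg p\le n,\ p(1)=1\}. \tag{1.2}$$

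A polynomial attaining $m_n$ is called *optimal*. We allow complex coefficients. If $\mathcal D$ is symmetric about the real axis, averaging $p(z)$ with $\overline{p(\bar z)}$ shows that real polynomials give the same minimum. Finally, $\sum''$ denotes a sum over $0\le k\le n$ in which the terms $k=0$ and $k=n$ are halved.

## 2. Chebyshev acceleration on ellipses

Let the foci of $\mathcal D$ be $z_c\pm c$ and put $\zeta=(z-z_c)/c$. The boundary of $\mathcal D$ becomes $\zeta=\cosh(s+i\theta)$, $\theta\in\mathbb R$, and the point $z=1$ becomes $\zeta_*=\cosh(t+i\gamma)$, where $t>s>0$. We set

$$d=t-s,\qquad q=e^{-d},\qquad \nu=e^{-2s}.$$

The ellipses of [1] are

$$(x/a)^2+(y/b)^2=1,\qquad 0<a<1,\quad b>0,\quad c^2=a^2-b^2\neq0. \tag{2.1}$$

For them, $q=(a+b)/(1+\sqrt{1-c^2})$ is the usual convergence factor and $\nu=|a-b|/(a+b)$. There are two cases:

- *wide* ellipses, $b<a$, for which $\gamma=0$, $a=\cosh s/\cosh t$ and $b=\sinh s/\cosh t$;
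- *tall* ellipses, $a<b$, for which $\gamma=\pi/2$, $a=\sinh s/\sinh t$ and $b=\cosh s/\sinh t$.

Every pair $t>s>0$ occurs in each case.

With $T_n$ the Chebyshev polynomial of the first kind, define

$$\wp_n(z)=\frac{T_n(\zeta)}{T_n(\zeta_*)},\qquad \widehat\wp_n(z)=\frac{T_n(\zeta)+i\alpha}{T_n(\zeta_*)+i\alpha},\qquad \alpha=\frac{\sin n\gamma}{\sinh nt}. \tag{2.2}$$

Chebyshev acceleration uses $\wp_n$. The polynomials $\widehat\wp_n$ were introduced in [4]. The two coincide for wide ellipses, and for tall ellipses when $n$ is even.

The closest earlier results are the following. For wide ellipses, it is shown in [5] that $\wp_n$ is optimal if $n\le4$, if $t\ge\sqrt2\,s$, or under a further condition that requires $a<0.83$. It is also shown there that, for each $n\ge5$, optimality fails when $s$ is large enough and $t$ is close to $s$. For general ellipses, [4] gives a finite system of inequalities that characterises the optimality of $\widehat\wp_n$, and verifies it when $1$ is sufficiently far from $\mathcal D$. The condition covering all degrees is $q\le(1-\nu^2)/(73-\nu^2)$; see also [6]. These constants are quoted from memory and serve only for comparison. No proof below depends on them.

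Degree one is treated in [10], and a segment with imaginary foci in [7]. Asymptotics of (1.2) on smooth Jordan regions are given in [2].

THEOREM 2.1. *Let $\mathcal D$ be enclosed by (2.1), with $0<b<a<1$.*

*(i) $\wp_n$ is the unique optimal polynomial if at least one of the following holds:*

$$q^{-n}\ge1.17,\qquad t\ge1.028\,s,\qquad ns\le3.65,\qquad n\le4. \tag{2.3}$$

*In particular, this is so for every $n$ if $q\le0.969$.*

*(ii) Part (i) becomes false if $1.17$ is replaced by $1.169$, or $1.028$ by $1.027$, or $3.65$ by $3.8$.*

*(iii) For every $n$, $\ \|\wp_n\|\le1.0013\,m_n$.*

*(iv) For each $n$ and $s$ there is a number $t_n(s)\ge s$ such that, for $t>s$, $\wp_n$ is optimal if and only if $t\ge t_n(s)$. For every $s>0$,*

$$\lim_{n\to\infty}n\,(t_n(s)-s)=\log\max_\theta\Psi(\theta)>0,\qquad \Psi(\theta)=1+4(1-\cos\theta)\sum_{k\ge1}\frac{k\cos k\theta}{e^{2ks}+1}.$$

Thus the exponent $\sqrt2$ of [5] is reduced to within $0.001$ of its best value, and exceptions occur for every axis ratio $b/a\in(0,1)$.

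THEOREM 2.2. *Let $\mathcal D$ be enclosed by (2.1), with $0<a<1$ and $a<b$.*

*(i) If $n$ is odd, $\wp_n$ is not optimal.*

*(ii) If $n$ is even, $\wp_n$ is optimal if and only if*

$$D_n:=\sum_{k\ \mathrm{even}}{}''\ \frac{\cosh kt}{\cosh ks}-\sum_{k\ \mathrm{odd},\ k<n}\frac{\sinh kt}{\sinh ks}\ \ge\ 0, \tag{2.4}$$

*and it is then the only optimal polynomial.*

*(iii) There is an even $N=N(a,b)\ge2$ such that, for even $n$, (2.4) holds if and only if $n\ge N$. Moreover, $N=2$ if and only if $b^2\le a$.*

Part (i) is already implied by [4] and is included for completeness. For the last theorem, put

$$W_k^{\pm}=\frac{2\sinh kd}{e^{2ks}\pm1}\quad(k\ge1),\qquad W_0^\pm=0 .$$

THEOREM 2.3. *Let $\mathcal D$ be any nondegenerate, noncircular closed elliptic region with $1\notin\mathcal D$. If $n=1$, or if*

$$(e^{nd}-1)\tanh\frac d2\ \ge\ 2\sum_{k=1}^{n-1}W_k^-+W_n^+, \tag{2.5}$$

*then $\widehat\wp_n$ is the unique optimal polynomial and $m_n=\cosh ns/\cosh nt$. In particular, this conclusion holds*

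*(i) whenever $4n\max(q,\nu)^n\le(1-q)(1-\nu)$, and hence for all large $n$;*

*(ii) for every $n$ if $q\le(1-\nu)/4$. The constant $1/4$ cannot be increased.*

Part (i) places no restriction on the distance from $1$ to $\mathcal D$. Part (ii) enlarges the range of $q$ quoted above from [4] by a factor of more than nine.

## 3. Analysis of the extremal points

We represent evaluation at $\zeta_*$ by a weighted sum over the extremal points of $\widehat\wp_n$. The use of the signs of the weights to decide optimality is due to Rivlin and Shapiro [12], and it was applied to these points in [4, 5]. We derive the representation for completeness. The new work is the determination of the signs.

### 3.1. The weights

In this subsection polynomials are written in the variable $\zeta$. Let $Q=T_n+i\alpha$. At $\zeta=\cosh(\sigma+i\theta)$ we have $T_k=\cosh k\sigma\cos k\theta+i\sinh k\sigma\sin k\theta$, and so

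$$|Q|^2=(1+\alpha^2)\cosh^2n\sigma-(\sin n\theta-\alpha\sinh n\sigma)^2 .$$

The last term vanishes when

$$\sin n\theta=\alpha\sinh n\sigma. \tag{3.1}$$

Equation (3.1) holds at $(\sigma,\theta)=(t,\gamma)$. Since $|\alpha\sinh ns|<1$, for $\sigma=s$ it has $2n$ solutions $\theta_0,\dots,\theta_{2n-1}$ modulo $2\pi$, and $\cos n\theta_l\ne0$. When $\alpha=0$ we take $\theta_l=l\pi/n$. The maximum of $|Q|$ on the ellipse is attained exactly at the points $\zeta_l=\cosh(s+i\theta_l)$, and

$$\|\widehat\wp_n\|=\cosh ns/\cosh nt. \tag{3.2}$$

Put $\kappa_0=1$ and

$$\lambda_k=\frac{\cosh kt}{\cosh ks}=e^{kd}-W_k^+,\qquad \kappa_k=\frac{\sinh kt}{\sinh ks}=e^{kd}+W_k^-. \tag{3.3}$$

The weights are

$$\mu_l=\frac1{n\cos n\theta_l}\sum{}''\big[\lambda_k\cos(n-k)\gamma\,\cos k\theta_l-\kappa_k\sin(n-k)\gamma\,\sin k\theta_l\big]. \tag{3.4}$$

LEMMA 3.1. *We have $\sum_l\mu_l=\lambda_n$ and $m_n\ge1/\sum_l|\mu_l|$. If all $\mu_l\ge0$, then $\widehat\wp_n$ is the unique optimal polynomial. If $\alpha=0$ and some $\mu_l<0$, then $\widehat\wp_n$ is not optimal.*

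*Proof.* Let $\mathcal T$ be the $2n$-dimensional real space spanned by $\cos k\theta$ $(0\le k\le n)$ and $\sin k\theta$ $(0<k<n)$. The functions

$$h_l(\theta)=\frac{\sum''\cos((n-k)\theta+k\theta_l)}{n\cos n\theta_l}=\frac{\sin n\theta-\sin n\theta_l}{2n\cos n\theta_l}\,\cot\frac{\theta-\theta_l}2$$

belong to $\mathcal T$ and form its Lagrange basis at the $\theta_l$. Define a linear functional $\Lambda$ on $\mathcal T$ by

$$\Lambda(\cos(n-k)\theta)=\lambda_k\cos(n-k)\gamma,\qquad \Lambda(\sin(n-k)\theta)=\kappa_k\sin(n-k)\gamma .$$

Then $\mu_l=\Lambda(h_l)$, so $\sum_l\mu_lh(\theta_l)=\Lambda(h)$ for $h\in\mathcal T$. Taking $h=1$ gives $\sum_l\mu_l=\lambda_n$. More generally, each of the functions

$$X_k=\cosh k\sigma\cos(n-k)\theta,\qquad Y_k=\sinh k\sigma\sin(n-k)\theta\qquad(0\le k\le n)$$

has a value at $(t,\gamma)$ equal to the $\mu$-weighted sum of its values at the points $(s,\theta_l)$.

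At points satisfying (3.1), put $\omega=Q/\cosh n\sigma=\cos n\theta+i\alpha\cosh n\sigma$. Then $|\omega|^2=1+\alpha^2$, and the addition formulae together with (3.1) give

$$\bar\omega\,T_k=X_k-\alpha Y_{n-k}-i\,(Y_k+\alpha X_{n-k}).$$

Write $\omega_*$ and $\omega_l$ for the values of $\omega$ at $\zeta_*$ and $\zeta_l$. By linearity,

$$\bar\omega_*\,p(\zeta_*)=\sum_l\mu_l\,\bar\omega_l\,p(\zeta_l)\qquad(\deg p\le n). \tag{3.5}$$

This proves the lower bound for $m_n$.

If all $\mu_l\ge0$, that bound equals (3.2), so $\widehat\wp_n$ is optimal. Equality in the triangle inequality forces any optimal polynomial to agree with $Q/Q(\zeta_*)$ at every $\zeta_l$ with $\mu_l>0$. There are at least $n+1$ such points, since otherwise the monic polynomial with exactly these zeros would contradict (3.5). Uniqueness follows.

Finally, let $\alpha=0$ and let some weight be negative. Choose $y_l>0$ with $\sum_l\mu_ly_l<0$. Since $s>0$, each element of $\mathcal T$ is the real part on the ellipse of a polynomial of degree at most $n$. Hence there is such a polynomial $p$ with $\operatorname{Re}(\bar\omega_lp(\zeta_l))=y_l$, where now $\omega_l=(-1)^l$. Then $\operatorname{Re}(\bar Qp)>0$ near every maximum point of $|Q|$. By compactness, $Q-\epsilon p$ has smaller maximum modulus than $Q$ for small $\epsilon>0$. By (3.5) it has larger modulus at $\zeta_*$. Thus $\widehat\wp_n$ is not optimal. ∎

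From now on, $\tau=nd$ and $E=e^\tau-1$. Insert (3.3) into (3.4) and use $\sum''e^{kx}=\frac12(e^{nx}-1)\coth(x/2)$. With $\epsilon_l=\operatorname{sign}\cos n\theta_l$, we obtain

$$n|\cos n\theta_l|\,\mu_l=\tfrac12\operatorname{Re}(Z_lC_l)-\epsilon_l\sum{}''B_{kl}, \tag{3.6}$$

where

$$Z_l=\epsilon_l\,(e^\tau e^{in\theta_l}-e^{in\gamma}),\qquad C_l=\coth\frac{d+i(\theta_l-\gamma)}2,$$

$$B_{kl}=W_k^+\cos(n-k)\gamma\,\cos k\theta_l+W_k^-\sin(n-k)\gamma\,\sin k\theta_l .$$

The number $C_l$ lies on the circle with centre $\coth d$ and radius $1/\sinh d$. The leftmost point of this circle is $\tanh(d/2)$.

### 3.2. General ellipses: proof of Theorem 2.3

For $n=1$ we have $2\mu_l=\lambda_1+\cos\gamma/\cos\theta_l$. This is positive because $|\sin\theta_l|\le|\sin\gamma|$.

Let $n\ge2$ and assume (2.5). We have $B_{0l}=0$, $|B_{kl}|\le W_k^-$ and $|B_{nl}|\le W_n^+$. By (3.6) and Lemma 3.1, it suffices to prove

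$$\operatorname{Re}(Z_lC_l)\ge E\tanh(d/2). \tag{3.7}$$

Put $y=\sin^2n\gamma$ and

$$\rho=\frac{e^\tau\sinh ns}{\sinh nt}=\frac{1-\nu^n}{1-\nu^nq^{2n}}\in(0,1).$$

Since $e^\tau\sin n\theta_l=\rho\sin n\gamma$, we have $(\operatorname{Im}Z_l)^2=(1-\rho)^2y$ and

$$\operatorname{Re}Z_l\ge\sqrt{e^{2\tau}-y}-\sqrt{1-y}\ge E+\tfrac12\,y\,e^{-\tau}E .$$

The last step holds because the middle expression is convex in $y$. It follows that $|Z_l|\le\operatorname{Re}Z_l+(\operatorname{Im}Z_l)^2/(2E)$, and therefore

$$\begin{aligned}\operatorname{Re}(Z_lC_l)&\ge\operatorname{Re}Z_l\,\coth d-\frac{|Z_l|}{\sinh d}\\ &\ge E\tanh\frac d2+\frac{y}{2E\sinh d}\Big[e^{-\tau}E^2\tanh\frac d2\,\sinh d-(1-\rho)^2\Big].\end{aligned}$$

The sequence $q^kW_k^-=(1-e^{-2kd})/(e^{2ks}-1)$ decreases, because its numerator divided by $k$ decreases and its denominator divided by $k$ increases. Using $n-1\ge n/2$ and (2.5), we find

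$$1-\rho\le q^nW_n^-\le q^{n-1}W_{n-1}^-\le e^{-\tau/2}E\tanh(d/2).$$

As $\sinh d\ge\tanh(d/2)$, the square bracket is nonnegative. This proves (3.7).

For the two special cases, multiply (2.5) by $q^n$ to obtain the equivalent form

$$(1-q^n)\frac{1-q}{1+q}\ \ge\ 2\sum_{k=1}^{n-1}q^{n-k}\frac{(1-q^{2k})\nu^k}{1-\nu^k}+\frac{(1-q^{2n})\nu^n}{1+\nu^n}. \tag{3.8}$$

With $\vartheta=\max(q,\nu)$, the left side is at least $(1-q)/2-\vartheta^n$ and the right side is at most $(2n-1)\vartheta^n/(1-\nu)$. This gives (i).

If $q\le(1-\nu)/4$ and $n\ge2$, the left side of (3.8) is at least $(1-q)^2\ge(1+\nu)/2$. The right side is at most

$$\frac{2q\nu}{(1-q)(1-\nu)}+\frac{\nu^2}{1+\nu^2}\le\frac{2\nu}{3+\nu}+\frac\nu2\le\frac{1+\nu}2 .$$

This gives the first assertion of (ii).

For a tall ellipse and $n=2$, condition (2.5) is also necessary, by (3.9) below and Lemma 3.1. Take $q=\beta(1-\nu)$ and let $\nu\to1$. The two sides of (3.8) tend to $1$ and $2\beta+\frac12$. Hence no $\beta>1/4$ is admissible. ∎

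### 3.3. Tall ellipses: proof of Theorem 2.2

*Part (i).* For odd $n$, $\|\wp_n\|=\cosh ns/\sinh nt$, which exceeds (3.2).

*Part (ii).* Let $n$ be even. Then $\alpha=0$, $|\cos n\theta_l|=1$ and $Z_l=e^\tau\pm1$, so (3.7) holds. Also $|B_{kl}|\le W_k^+$ for even $k$, and $|B_{kl}|\le W_k^-$ for odd $k$.

At the node $\theta_l=3\pi/2$ we have $Z_l=E$ and $C_l=\tanh(d/2)$, while $\epsilon_lB_{kl}$ equals $W_k^+$ for even $k$ and $W_k^-$ for odd $k$. All the bounds are therefore attained at this one node. Evaluating its weight by both (3.6) and (3.4) gives

$$n\min_l\mu_l=\frac E2\tanh\frac d2-\sum_{k\ \mathrm{even}}{}''\,W_k^+-\sum_{k\ \mathrm{odd},\ k<n}W_k^-=D_n. \tag{3.9}$$

Lemma 3.1 now proves (ii).

*Part (iii).* Write $D_n=\Delta_1+\Delta_3+\dots+\Delta_{n-1}$, where $\Delta_k=\frac12(\lambda_{k-1}+\lambda_{k+1})-\kappa_k$. By (3.3),

$$q^k\Delta_k=\cosh d-1-R_k,\qquad R_k=q^k\big[W_k^-+\tfrac12(W_{k-1}^++W_{k+1}^+)\big]. \tag{3.10}$$

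Since $R_k\to0$, we have $D_n\to\infty$. With $S=\sinh t$ and $S_0=\sinh s$,

$$D_2=\Delta_1=\frac{(S-S_0)\big(S_0(S-S_0)-1\big)}{S_0\cosh2s}. \tag{3.11}$$

As $a=S_0/S$ and $b^2=(1+S_0^2)/S^2$, this is nonnegative exactly when $b^2\le a$.

It remains to show that the negative terms of $\Delta_1,\Delta_3,\dots$ form an initial segment, possibly empty. The addition formulae give $2\sinh ks\,(\cosh2ks+\cosh2s)\,\Delta_k=H(k)$, where

$$\begin{aligned}H(x)={}&(\cosh d-1)\sinh x(t+2s)+2(SS_0-\cosh2s)\sinh xt\\&-(1+\cosh(t+s))\sinh x(t-2s).\end{aligned}$$

We use Descartes' rule for exponential sums [11, Part V]. It states that the number of real zeros, counted with multiplicity, is at most the number of sign changes of the coefficients ordered by exponent.

The function $H$ is odd, is positive for large $x$, and involves at most six exponentials. It therefore has at most two positive zeros. If $t\ge2s$, there are at most three sign changes, and hence at most one positive zero. We distinguish three cases.

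1. If $H(1)<0$, the number of zeros in $(1,\infty)$ is odd. It is therefore one, as required.

2. If $H(1)\ge0$ and $t\ge2s$, a negative value on $(1,\infty)$ would force two positive zeros. Hence all $\Delta_k\ge0$.

3. If $H(1)\ge0$ and $t<2s$, then (3.11) gives $\sinh^2s\,(2\cosh s-1)>1$. Thus $\cosh s>5/4$ and $\nu<1/4$. Also $\nu<q$. Using $1-q^{2k}\le k(1-q^2)$, we obtain for $k\ge3$

$$R_k\le(1-q^2)\,\nu\,4^{1-k}\Big[\frac{64k}{63}+2(k-1)+\frac{k+1}2\Big]<(1-q^2)\,\nu\le R_1 .$$

By (3.10), all $\Delta_k\ge0$ in the third case as well. ∎

## 4. Analysis of wide ellipses

Now $\gamma=0$. Put

$$L=ns,\qquad \delta=\frac ds=\frac\tau L,\qquad f(x)=\frac{\cosh(1+\delta)x}{\cosh x},\qquad F(x)=f(Lx).$$

For $h\in C^2[0,1]$ with $h'(0)=0$, define

$$\mu_l[h]=\frac{(-1)^l}n\sum{}''\,h\Big(\frac kn\Big)\cos\frac{\pi lk}n,\qquad I_j[h]=(-1)^j\int_0^1h(x)\cos\pi jx\,dx .$$

Then $\mu_l=\mu_l[F]$. We abbreviate $I_j=I_j[F]$ and note that $I_{-j}=I_j$ and $I_0>0$. Two integrations by parts give

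$$I_j[h]=\frac1{\pi^2j^2}\int_0^1h''(x)\big(1-(-1)^j\cos\pi jx\big)\,dx\qquad(j\ne0). \tag{4.1}$$

Thus convexity implies nonnegativity, a classical observation associated with Fejér and Pólya. By (4.1), the Fourier series of $h(|x|)$ on $[-1,1]$ converges absolutely. Substituting it into $\mu_l[h]$ gives

$$\mu_l[h]=\sum_{j\equiv l\ (\mathrm{mod}\ 2n)}I_j[h]. \tag{4.2}$$

The numbers $I_j$ depend only on $L$ and $\tau$. This allows us to treat all degrees at once.

### 4.1. Analysis of $I_j$

Let $j\ge1$ and $0<\delta<1$, and put

$$\xi=\frac{\pi j}L,\qquad u=\frac{\pi\xi}2,\qquad v=\frac{\pi\delta}2 .$$

Write $f(x)=e^{\delta x}-g(x)$, where for $x>0$

$$g(x)=(1-\tanh x)\sinh\delta x=\sum_{m\ge1}(-1)^{m-1}\big(e^{-(2m-\delta)x}-e^{-(2m+\delta)x}\big).$$

The $L^1$ norms of the terms are summable, so we may integrate term by term. The partial fraction expansion of the cosecant gives

$$\frac{\delta}{\delta^2+\xi^2}+\int_0^\infty g(x)\cos\xi x\,dx=\operatorname{Re}\sum_{m\in\mathbb Z}\frac{(-1)^m}{\delta+i\xi+2m}=\frac\pi2\,\frac{\sin v\cosh u}{\sin^2v+\sinh^2u}.$$

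Integrating $e^{\delta x}\cos\xi x$ over $[0,L]$ explicitly, we arrive at

$$L\,I_j=\frac{\delta}{\delta^2+\xi^2}\big(e^\tau-(-1)^j\Phi\big)+J, \tag{4.3}$$

where

$$\Phi=\frac{\sin v}{v}\,\frac{(u^2+v^2)\cosh u}{\sin^2v+\sinh^2u},\qquad J=\int_0^\infty g(L+x)\cos\xi x\,dx .$$

Let $\varphi(u)=u^2\cosh u/\sinh^2u$. We claim that

$$\varphi(u)\,\frac{\sin v}v\le\Phi\le\varphi(u)\,\frac v{\sin v}. \tag{4.4}$$

The lower bound follows from $\sin v/\sinh u\le v/u$. The upper bound is equivalent to $u^{-2}-\sinh^{-2}u\le\sin^{-2}v-v^{-2}$. The identity $\sin^{-2}z-z^{-2}=\sum_{m\ne0}(z-m\pi)^{-2}$ shows that the left side is at most $1/3$ and the right side is at least $1/3$.

LEMMA 4.1. *Let $\ell=\log\varphi$. For all $u>0$, $\ell(u)<0.15662$ and $u\,\ell(u)<0.275$. Moreover, $\ell(u)<-0.006$ for $u\ge2.7$, and $\ell(u)<-0.1$ for $u\ge3$.*

*Proof.* For $u\le1$ we have $\cosh u\le1+u^2/2+u^4/12\le(1+u^2/6)^3$ and $\sinh u/u\ge1+u^2/6$. Hence $\varphi(u)\le7/6$ and $\ell(u)<0.155$.

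For $u\ge1$ we have $\ell'=2/u+\tanh u-2\coth u$ and

$$u^2\ell''=-2+\frac{u^2}{\cosh^2u}+\frac{2u^2}{\sinh^2u}\le-2+\frac12+\frac2{\sinh^21}<0 .$$

So $\ell$ is concave on $[1,\infty)$. Direct evaluation gives the following values, each correct to one unit in the last place.

| $u$ | $1.6$ | $1.88$ | $2.6$ | $2.7$ | $3$ |
|---|---|---|---|---|---|
| $\varphi$ | $1.16922$ | $1.15699$ | $1.02095$ | $0.99323$ | $0.90286$ |
| $\ell$ | $0.156340$ | $0.145826$ | | | |
| $\ell'$ | $0.001691$ | $-0.077033$ | | | |

The tangents at $1.6$ and $1.88$ give, for $u\ge1$,

$$\ell(u)\le0.15364+0.0017u,\qquad \ell(u)\le0.2907-0.077u .$$

Using the first for $u\le1.75$ and the second for $u\ge1.75$ yields $\ell<0.15662$. The second also yields $u\ell\le0.2907^2/0.308<0.275$. The remaining assertions follow from the table, because $\ell$ decreases on $[1.88,\infty)$. ∎

LEMMA 4.2. *Suppose that $j\ge1$ and $I_j<0$. Then $j$ is even, $e^\tau<1.17$, $\delta<0.028$, $L>3.65$, and*

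$$-I_j\le\frac{0.085^2}{\pi^2j^2}. \tag{4.5}$$

*Proof.* By (4.1), $f''(x_0)<0$ for some $x_0\in(0,L]$. With $\beta=1+\delta$ and $T=\tanh x$,

$$f''/f=\beta^2-1+2T^2-2\beta T\tanh\beta x\ \ge\ \beta^2/2-1 .$$

Hence $\delta<\sqrt2-1$ and $v<0.651$, and (4.3) applies.

We next show that $J\ge0$. We have $g''(x_0)=\delta^2e^{\delta x_0}-f''(x_0)>0$, and

$$\frac{g''}{(1+T)\,g}=\frac{\delta^2}{1+T}+2T-2\delta\coth\delta x$$

is increasing in $x$. So $g$ is convex on $[L,\infty)$. Since $g$ and $g'$ vanish at infinity,

$$J=\xi^{-2}\int_0^\infty g''(L+x)(1-\cos\xi x)\,dx\ge0 .$$

By (4.3), $j$ is even and $e^\tau<\Phi$. In particular $u\ge\pi^2/L$, that is, $2\pi v\le u\tau$.

The function $v^{-2}\log(v/\sin v)$ has positive Taylor coefficients in $v^2$ and is less than $0.173$ at $v=1$. Hence (4.4) gives

$$0<\tau<\log\Phi\le\ell(u)+0.173\,v^2. \tag{4.6}$$

As $0.173v^2<0.1$, Lemma 4.1 shows that $u<3$. Multiplying (4.6) by $u$ gives $2\pi v<0.275+0.519v^2$, or

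$$v<\frac{0.275}{2\pi-0.519\,v}.$$

Starting from $v<0.651$, this yields $v<0.047$ and then $v<0.04394$. Therefore $\delta=2v/\pi<0.028$ and $0.173v^2<0.00034$.

Returning to (4.6), we obtain $\tau<\log\Phi<0.15696<\log1.17$. We also obtain $u<2.7$, so that $L>\pi^2/2.7>3.65$. Finally, (4.3) gives

$$-I_j\le\frac{\tau(\Phi-e^\tau)}{\tau^2+\pi^2j^2}\le\frac{\tau(0.17-\tau)}{\pi^2j^2},$$

which implies (4.5). ∎

### 4.2. Bounds and threshold: proof of Theorem 2.1(i), (iii), (iv)

By (4.2) and Lemma 4.2, $\mu_l\ge0$ for every odd $l$. Clearly $\mu_0>0$, and $\mu_l=\mu_{2n-l}$ for $0<l<2n$.

We first show that, for fixed $n$ and $s$,

$$\mu_l\ \text{is a convex function of }t\ge s\text{ and vanishes at }t=s\qquad(0<l<2n). \tag{4.7}$$

At $t=s$ we have $F=1$, so $\mu_l=0$. Next, $\partial_t^2\mu_l=n^2\mu_l[x^2F]$. Since $F'\ge0$ and $F''/F\ge(\log F)''\ge-L^2/\cosh^2Lx$,

$$(x^2F)''=2F+4xF'+x^2F''\ge F\Big(2-\frac{(Lx)^2}{\cosh^2Lx}\Big)>0 .$$

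Now (4.1) and (4.2) prove (4.7).

*Part (i).* Under any of the first three conditions in (2.3), Lemma 4.2 shows that all $I_j\ge0$. Hence all $\mu_l\ge0$, and Lemma 3.1 applies.

For $n\le4$, by (4.7) it suffices to check that $\partial_t\mu_l\ge0$ at $t=s$ for $(n,l)=(2,2),(3,2),(4,2),(4,4)$. With $y_k=\tanh ks$, the respective values of $n\,\partial_t\mu_l$ are

$$y_2-y_1,\qquad \tfrac12(3y_3-2y_2-y_1),\qquad 2(y_4-y_2),\qquad (2y_2-y_1-y_3)+2(y_4-y_3).$$

They are positive because $\tanh$ is increasing and concave on $(0,\infty)$. The last assertion of (i) follows from $0.969^{-5}>1.17$.

*Part (iii).* By (4.2) and (4.5), the negative weights have total modulus at most

$$2\sum_{k\ge1}\frac{0.085^2}{4\pi^2k^2}=\frac{0.085^2}{12}.$$

Since $\lambda_n>1$, it follows that $\sum_l|\mu_l|\le\lambda_n+0.085^2/6<1.0013\,\lambda_n$. Lemma 3.1 and (3.2) give the result.

*Part (iv).* By (4.7), a weight that is nonnegative at some $t>s$ remains so for all larger $t$. By (i), all weights are nonnegative for large $t$. Continuity and Lemma 3.1 give the threshold $t_n(s)$.

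Fix $s$ and $\tau>0$, and take $d=\tau/n$. By (3.6), $\mu_l$ has the sign of $e^\tau-(-1)^l\Psi_n(\theta_l)$, where

$$\Psi_n(\theta)=1+2(\cosh d-\cos\theta)\sum{}''\,\frac{W_k^+}{\sinh d}\cos k\theta .$$

For $k\le n$ we have $\sinh kd/\sinh d\le k\cosh\tau$, and for fixed $k$ this ratio tends to $k$. Hence $\Psi_n\to\Psi$ uniformly. Also $\Psi(\theta)>1$ for small $\theta\ne0$.

The weights with odd $l$ are nonnegative, and the nodes with even $l$ become dense. So, for all large $n$, $\wp_n$ is optimal if $e^\tau>\max\Psi$ and is not optimal if $e^\tau<\max\Psi$. This proves the limit. ∎

### 4.3. Best achievable constants: proof of Theorem 2.1(ii)

Fix $L$, $\tau$ and $j$, and take $s=L/n$ and $d=\tau/n$. Then $\mu_j$ is a trapezoidal sum for $I_j$, so $\mu_j\to I_j$ as $n\to\infty$. If $I_j<0$, Lemma 3.1 therefore gives, for all large $n$, a wide ellipse on which $\wp_n$ is not optimal and for which

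$$q^{-n}=e^\tau,\qquad t=(1+\delta)s,\qquad ns=L .$$

Since $0\le g(x)\le2\delta xe^{-(2-\delta)x}$, (4.3) and (4.4) show that $I_j<0$ for even $j\geq 2$ and $\delta<1$ provided that

$$e^\tau+\eta<\varphi(u)\frac{\sin v}v,\qquad \eta=2(\delta^2+\xi^2)\,e^{-(2-\delta)L}\Big(\frac L{2-\delta}+\frac1{(2-\delta)^2}\Big). \tag{4.8}$$

We make three choices.

1. Take $e^\tau=1.169$, $j=2k$ and $L=\pi^2k/1.6$, so that $u=1.6$. As $k\to\infty$, both $v$ and $\eta$ tend to zero. Since $\varphi(1.6)>1.1692$, (4.8) holds for large $k$.

2. Take $\delta=0.027$, $j=2$ and $L=\pi^2/1.88$, so that $u=1.88$. Then $e^\tau<1.153$ and $\eta<0.001$, while the right side of (4.8) exceeds $1.156$.

3. Take $j=2$ and $L=\pi^2/2.6<3.8$, so that $u=2.6$. As $\delta\to0$, the left side of (4.8) tends to $1+\xi^2(L+\frac12)e^{-2L}<1.01$ and the right side tends to $\varphi(2.6)>1.02$.

These give the three assertions of (ii). ∎

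## 5. How to use the results in iterative refinement

For a fixed polynomial $p$ in (1.1), $\|p\|$ is the largest value of $\|\mathbf r^{(n)}\|_2/\|\mathbf r^{(0)}\|_2$ over all initial residuals and all normal iteration matrices with spectrum in $\mathcal D$. The theorems therefore say when Chebyshev acceleration has the best worst case among accelerations whose coefficients depend only on $\mathcal D$ and $n$.

REMARK 1. *For a wide ellipse, $q<a$. Hence the conclusion of [1, Theorem 2.1] is correct in every degree when $a\le0.969$. Also $q^n<\|\wp_n\|$, so on any wide ellipse $\wp_n$ is exactly optimal as soon as $\|\wp_n\|\le0.854$.*

REMARK 2. *The experiments in [1] use $b=0.01a$ and at most $200$ steps, with $a$ as large as $0.999999$. For that value $t\approx1.01s$, so the condition $t\ge\sqrt2\,s$ does not apply. However, $s=\operatorname{artanh}0.01$, and $ns\le3.65$ for $n\le364$. Every Chebyshev polynomial used in those experiments is therefore exactly optimal.*

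REMARK 3. *For a tall ellipse and odd $n$, (2.2) gives $\widehat\wp_n=\tanh^2(nt)\,\wp_n+\cosh^{-2}(nt)$. If $\mathbf x^{(n)}$ is the Chebyshev iterate, this polynomial is realised by*

$$\tanh^2(nt)\,\mathbf x^{(n)}+\cosh^{-2}(nt)\,\mathbf x^{(0)} .$$

*Under (2.5), this convex combination is optimal, and it needs no additional solve with the factors.*

## 6. Conclusions

On wide ellipses, Chebyshev acceleration can fail to be optimal only while $q^{-n}<1.17$, and it never loses more than $0.13\%$. On tall ellipses, it is optimal exactly in the even degrees from the threshold determined by (2.4). On every nondegenerate, noncircular elliptic region that excludes $1$, the minimax problem has the solution $\widehat\wp_n$ from an explicit degree onwards. We have not identified the optimal polynomial in the cases where $\widehat\wp_n$ is not optimal. All the results concern exact arithmetic and are independent of the roundoff analysis in [1].
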